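# Distributed Solution of Discrete-Time Lyapunov Equations Over Uniformly Connected Networks with a Nearly Sharp Linear Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed solver of Jiang, Zeng, Sun and Chen for discrete-time Lyapunov equations (DTLE). They proved linear convergence, without an explicit rate, over finitely many connected undirected graphs. We consider $m$ agents over weight-balanced directed graphs whose positive weights are at least $\eta$ and whose union over any $B$ consecutive steps is connected. For normalized data with condition number $\kappa$, the error is halved every $O(\kappa mB(m/\eta+B\log^2m))$ iterations, whatever the size of the matrices. For each $\epsilon>0$, once $m$ exceeds a constant multiple of $\log B$, some stable equations need $\Omega_\epsilon(\kappa mB(m/\eta+B^{1-\epsilon}))$ iterations. Thus the dependence on $B$ is essentially quadratic, although it is linear for average consensus. Damping the gradient by $1/B$ removes the quadratic term, and the worst-case order is then exactly $\kappa m^2B/\eta$.

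## I. Introduction

Linear equations whose data are spread over a network arise in estimation and in the control of interconnected systems. When links switch, the running time of a distributed solver depends on the number $m$ of agents, the smallest weight $\eta$ and the time $B$ that the links need to connect the network jointly. For average consensus, the tight order is $m^2B/\eta$ [2].

For linear algebraic equations, exponential convergence over jointly connected directed graphs was proved in [3], and [4], [5] relaxed the connectivity and initialization requirements. The rate bound in [4, Corollary 1] involves a maximum over products of projections, rather than a condition number. Random networks are treated in [6]. For decentralized gradient descent, [7] gives a complexity that is linear in the window length, using strongly convex local costs and a tuned common step size. Gradient tracking and accelerated methods [8], [9] have explicit rates, the latter with a square-root dependence on the condition number. They use extra variables and parameters tuned to global constants.

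For the DTLE $AXA'-X+Q=0$, Jiang, Zeng, Sun and Chen [1] proposed an iteration in which each agent chooses a constant step size from its own data. Its local costs are not strongly convex. Theorem 2 of [1] gives linear convergence when the network switches among finitely many undirected graphs, each of them connected. The proof uses semistability and yields no value for the rate. Under uniform connectivity, [1] gives only convergence and an $O(1/k)$ bound on the cost at averaged iterates.

This paper determines the worst-case rate of that iteration almost exactly. There are three contributions.

- We prove an explicit linear rate under uniform connectivity. The graphs may be directed (but balanced), disconnected at every step, and drawn from an infinite family. The step-size range contains that of [1].
- We prove nearly matching lower bounds on stable DTLE. To our knowledge, this is the first rate for a solver of this type that is nearly tight in $\kappa$, $m$, $B$ and $\eta$ jointly, and the first proof that almost $B^2$ iterations can be necessary.
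- We show that a smaller gradient gain improves the worst case, and we find the resulting order up to absolute constants.

Section II describes the problem, and Section III states the algorithm and the results. The proofs are in Section IV. Section V gives an example and Section VI concludes.

## II. Preliminaries & Problem Description

### A. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean operator norm. A prime denotes a transpose and a star denotes an adjoint. The indicator of a set $S$ is $\mathbf 1_S$. Constants in $O_\rho(\cdot)$ depend only on $\rho$.

### B. Graph Theory

The network of $m\ge2$ agents at time $k$ is a directed graph $\mathcal G_k$ with weights $a_{ij,k}$, where $a_{ij,k}>0$ means that agent $i$ hears agent $j\ne i$.

**Assumption 1.** For some $\eta\in(0,1]$, all weights lie in $\{0\}\cup[\eta,1]$. Moreover, $\sum_ja_{ij,k}=\sum_ja_{ji,k}\le1$ for all $i,k$.

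**Assumption 2.** The union of any $B$ consecutive graphs is connected when directions are ignored.

**Remark 1.** Under Assumption 1, adding self-weights makes the adjacency matrix doubly stochastic. The networks of [1, Theorem 2] satisfy both assumptions with $B=1$.

### C. DTLE Problem Description

Given $A,Q\in\mathbb R^{n\times n}$, the agents seek a common solution of
$$AXA'-X+Q=0.\tag{1}$$
Split the identity matrix into column blocks $E_i\in\mathbb R^{n\times n_i}$ with $n_i\geq1$. Agent $i$ knows only $E_i'A$ and $QE_i$.

**Assumption 3.** The solution set of (1) is nonempty.

## III. Distributed Solver Design

### A. Problem Reformulation

Following [1], let $Z=(X,Y)$ and
$$f_i(Z)=\tfrac12|E_i'(Y-AX)|^2+\tfrac12|(YA'-X+Q)E_i|^2.$$
The common zeros of these costs form the affine space $\mathcal Z$ of pairs $(X,AX)$ with $X$ solving (1). Define
$$C_iZ=\big(E_i'(Y-AX),\,(YA'-X)E_i\big).$$
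Stacking these maps gives, up to the order of the entries, $CZ=(Y-AX,\,YA'-X)$. Let $\sigma$ be the smallest positive singular value of $C$, and put $\kappa=\|C\|^2/\sigma^2$. Since $CZ=(Y,-X)+(-AX,YA')$,
$$1\le\|C\|\le1+\|A\|,\qquad \sigma\ge1-\|A\|.\tag{2}$$

### B. Distributed algorithm

From an arbitrary initial state, agent $i$ runs
$$Z_{i,k+1}=Z_{i,k}-\omega\alpha_i\nabla f_i(Z_{i,k})-\frac{\alpha_i}{2}\sum_ja_{ij,k}(Z_{i,k}-Z_{j,k}),\tag{3}$$
with a gain $\omega\in[1/B,1]$. The algorithm of [1] is the case $\omega=1$. Scaling a gradient step by the inverse window length is a known device; see [7].

**Assumption 4.** $0<\alpha_i<2/(1+\|C_i\|^2)$ for every $i$.

**Remark 2.** This condition is local. It follows from the condition in [1], which is $0<\alpha_i<\min\{1,1/\xi_i\}$ with $\xi_i\ge\|C_i\|^2$.

### C. Convergence properties

Put
$$M=\sum_i\alpha_i^{-1},\quad \bar\alpha=\max_i\alpha_i,\quad \gamma=2-\max_i\alpha_i(1+\|C_i\|^2),\quad \ell=1+\lfloor\log_2m\rfloor.$$
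Let $Z^\infty$ be the orthogonal projection of $M^{-1}\sum_i\alpha_i^{-1}Z_{i,0}$ onto $\mathcal Z$, and let
$$V_k=\sum_i\alpha_i^{-1}|Z_{i,k}-Z^\infty|^2.$$

**Theorem 1.** Under Assumptions 1–4, $V_k$ is nonincreasing and, for every $k\ge0$,
$$V_{k+2B}\le\frac{K}{1+K}V_k,\qquad K=\frac{8M\kappa}{\gamma}\Big(\frac m\eta+4\omega B\ell^2\bar\alpha^2\|C\|^2\Big).$$

**Remark 3.** The proof applies to every consistent linear system with $\|C\|\ge1$, including Sylvester equations.

For the DTLE, Assumption 2 is necessary for a rate that is uniform in the starting time. Suppose a nonempty proper set $S$ of agents is isolated during some interval. It holds fewer than $2n^2$ equations, so some $w\ne0$ satisfies $C_iw=0$ for all $i\in S$. The error equal to $w$ on $S$ and to zero elsewhere stays constant throughout that interval.

To discuss sharpness, define the time constant $\tau$ of an instance by
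$$e^{-1/\tau}=\sup_{\text{initial states}}\ \limsup_{k\to\infty}V_k^{1/k}.$$
Call an instance *normalized* if $\|A\|\le1$ and every $\alpha_i=1/5$. By (2), these step sizes are also admissible in [1]. For fixed $m,B,\eta,\omega$, let $\tau_\star$ be the supremum of $\tau/\kappa$ over normalized instances of all sizes that satisfy Assumptions 1–3.

**Theorem 2.** Let $m\ge2$, $B\ge1$, $0<\eta\le1/2$ and $1/B\le\omega\le1$.

(i) We have
$$\frac{m^2B}{512\,\eta}\le\tau_\star\le82\,mB\Big(\frac m\eta+\omega B\ell^2\Big).$$

(ii) For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that
$$\tau_\star\ge c_\epsilon\,mB\Big(\frac m\eta+(\omega B)^{1-\epsilon}\Big)\qquad\text{whenever } m\ge c_\epsilon^{-1}\log(2B).$$

Both lower bounds hold already for symmetric Schur stable $A$ and periodic undirected networks.

**Remark 4.** Part (i) determines $\tau_\star$ up to absolute constants whenever $\omega B\ell^2=O(m/\eta)$. This covers $B=1$, and it covers $\omega=1/B$ for every $B$. In the upper bound, $\ell^2$ can be replaced by $\log^2(2B)$ at the cost of a constant, because $B\ell^2=O(m)$ when $m>B^2$. Hence the bounds in (i) and (ii) differ by a factor $O_\epsilon(B^\epsilon\log^2(2B))$.

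## IV. Theoretical Proof

### A. Proof of Theorem 1

Write $z_{i,k}=Z_{i,k}-Z^\infty$ and $r_{i,k}=C_iz_{i,k}$, and let $z_k,r_k$ be the stacked vectors. Then (3) becomes
$$z_{k+1}=W_kz_k+v_k,\qquad v_{i,k}=-\omega\alpha_iC_i^*r_{i,k},\tag{4}$$
where $W_k$ is row stochastic with off-diagonal entries $\alpha_ia_{ij,k}/2$. Define the dissipation
$$D_k=\frac14\sum_{i,j}a_{ij,k}|Z_{i,k}-Z_{j,k}|^2+\omega|r_k|^2.$$
A *rest state* of $\mathcal G_k$ is a state in which all local residuals vanish and neighbors agree.

**Lemma 1.** We have $\gamma D_k\le V_k-V_{k+1}\le2D_k$. The same holds for any affine local residuals with linear parts $C_i$, with $V$ the weighted squared distance to any rest state of $\mathcal G_k$.

**Proof:** Let $z$ be the deviation from the rest state, and drop the index $k$. Agent $i$ moves by $-\alpha_ih_i$, where
$$h_i=\tfrac12\sum_ja_{ij}(z_i-z_j)+\omega C_i^*r_i.$$
Balance gives $\sum_i\langle z_i,h_i\rangle=D_k$, so $V_k-V_{k+1}=2D_k-\sum_i\alpha_i|h_i|^2$. By the Cauchy–Schwarz inequality,
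$$|h_i|^2\le(1+\|C_i\|^2)\Big(\tfrac14\sum_ja_{ij}|z_i-z_j|^2+\omega|r_i|^2\Big).$$
Thus $0\le\sum_i\alpha_i|h_i|^2\le(2-\gamma)D_k$. $\square$

For a reference agent $o$, measure disagreement by the seminorm
$$\mathcal N_o(w)=\max\Big\{\max_i|w_i-w_o|,\ \|C\|^{-1}\Big(\sum_i|C_i(w_i-w_o)|^2\Big)^{1/2}\Big\}.$$
The next lemma bounds the effect of the gradients with only a logarithmic loss in $m$. Its last step is the classical Rademacher–Menshov dyadic argument. A related logarithm appears for the Kaczmarz method in [10].

**Lemma 2.** For every $s\ge0$ there are $m-1$ distinct triples $(i_e,j_e,t_e)$ with $s\le t_e<s+B$ and $a_{i_ej_e,t_e}>0$ that have the following property. With $g_e=z_{i_e,t_e}-z_{j_e,t_e}$, every agent $o$ satisfies
$$\mathcal N_o(z_s)\le\Gamma:=\sum_e|g_e|+\sqrt8\,\ell\omega\bar\alpha\|C\|\sum_{k=s}^{s+B-1}|r_k|.$$

**Proof:** We may take $s=0$.

*Step 1: choice of edges.* Scan the edges of $\mathcal G_0,\dots,\mathcal G_{B-1}$ in time order. Keep an edge if it joins two components of the edges already kept. This selects $m-1$ triples.

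Let $\mathcal P_e$ be the partition into components after $e$ selections. Edge $e$ merges two blocks $S_e^+\ni i_e$ and $S_e^-\ni j_e$ of $\mathcal P_{e-1}$. Put $e(k)=\#\{d:t_d\le k\}$. By construction,
$$W_0,\dots,W_k\text{ are block diagonal with respect to }\mathcal P_{e(k)}.\tag{5}$$

*Step 2: superposition.* Regard (4) as a linear system with arbitrary inputs $v_k$ and with outputs $g_e$. Suppose all inputs and outputs vanish. If $z_0$ is constant on the blocks of $\mathcal P_{e-1}$, then $z_{t_e}=z_0$ by (5). So $g_e=0$ makes $z_0$ constant on the blocks of $\mathcal P_e$. By induction, $z_0$ is a consensus vector.

Inputs and outputs therefore determine $z_0$ up to a consensus vector, which does not affect $\mathcal N_o$. It suffices to construct and bound, for each single input or output, an initial state that realizes it while all the others vanish.

*Step 3: a correction map.* Fix $e$ and a time $t$ such that $t\le t_d$ for all $d>e$. For $d>e$, let $\mu_d^+$ and $\mu_d^-$ be rows $i_d$ and $j_d$ of $W_{t_d-1}\cdots W_t$, where an empty product is the identity. By (5), $\mu_d^\pm$ is a probability vector supported on $S_d^\pm$.

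Let $\mathcal T_d$ add $\mu_d^+w-\mu_d^-w$ to each component of $w$ indexed by $S_d^-$, and put $\mathcal T=\mathcal T_{m-1}\cdots\mathcal T_{e+1}$. Then
$$\mathcal Tw-w\text{ is constant on the blocks of }\mathcal P_e,\qquad \mu_d^+\mathcal Tw=\mu_d^-\mathcal Tw\quad(d>e).\tag{6}$$
Indeed, $\mathcal T_d$ enforces the $d$th equality, and each later map adds a constant on $S_d^+\cup S_d^-$. Thus the unforced trajectory through $\mathcal Tw$ at time $t$ has $g_d=0$ for $d>e$.

Property (6) holds for arbitrary probability vectors on $S_d^\pm$, and $\mathcal T$ is affine in each of them separately. By convexity, to bound $\mathcal N_o(\mathcal Tw)$ or $\mathcal N_o(\mathcal Tw-w)$ we may assume that they are all point masses. The resulting pairs of agents join the blocks of $\mathcal P_e$ into a tree, and $\mathcal Tw$ takes equal values on each pair.

*Step 4: one output $g_e$.* Take $t=t_e$ and $w=\mathbf 1_{S_e^+}g_e$. The initial state $\mathcal Tw$ is constant on the blocks of $\mathcal P_{e-1}$, so it is stationary until time $t_e$. Its $e$th output is $g_e$, and the others vanish.

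For point masses, $\mathcal Tw$ takes only two values, which differ by $g_e$. Since $\sum_i|C_ig_e|^2\le\|C\|^2|g_e|^2$, we get $\mathcal N_o(\mathcal Tw)\le|g_e|$.

*Step 5: one input $v=(C_j^*y_j)_j$ at time $k$.* Take $e=e(k)$ and $t=k+1$. The initial state $w=\mathcal Tv-v$ is stationary until time $k$ and becomes $\mathcal Tv$ at time $k+1$. All its outputs vanish.

For point masses, root the tree at the block containing $o$. Let $U_j^+$ be the set of agents in the subtrees that hang from agent $j$. Let $U_j^-$ be the set of agents in the subtree whose edge to its parent has child-side endpoint $j$. Either set may be empty. Summing along the path from the root gives
$$w_i-w_o=\sum_j\big(\mathbf 1_{U_j^+}(i)-\mathbf 1_{U_j^-}(i)\big)C_j^*y_j.$$
In particular, $|w_i-w_o|\le\|C\||y|$.

Order the agents depth first, listing subtrees that hang from the same agent consecutively. Each $U_j^\pm$ is then an interval. It is therefore a disjoint union of at most $2\ell$ dyadic intervals, with lengths in $\{1,2,\dots,2^{\ell-1}\}$.

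Fix a sign. For a dyadic interval $I$, let $v^I$ be the sum of $C_j^*y_j$ over those $j$ whose decomposition uses $I$. Each agent lies in at most $\ell$ dyadic intervals, so
$$\sum_i\Big|C_i\sum_{I\ni i}v^I\Big|^2\le\ell\sum_I\sum_{i\in I}|C_iv^I|^2\le\ell\|C\|^2\sum_I|v^I|^2\le2\ell^2\|C\|^4|y|^2.$$
Combining the two signs gives $\mathcal N_o(w)\le\sqrt8\,\ell\|C\||y|$. Finally, the inputs in (4) satisfy $|y|\le\omega\bar\alpha|r_k|$. $\square$

**Proof of Theorem 1:** Monotonicity follows from Lemma 1. Let $\bar z_k=M^{-1}\sum_i\alpha_i^{-1}z_{i,k}$. Balance gives $\bar z_{k+1}=\bar z_k-\omega M^{-1}C^*r_k$. By the choice of $Z^\infty$, it follows that $\bar z_k\perp\ker C$ for all $k$. Hence it suffices to compare $V_{2B}$ with $V_0$.

Write $\sum_{k<2B}D_k=D^{\rm c}+D^{\rm r}$, where $D^{\rm r}=\omega\sum_{k<2B}|r_k|^2$. Since $\omega B\ge1$, some $s<B$ satisfies $|r_s|^2\le D^{\rm r}$. Apply Lemma 2 at this $s$. The Cauchy–Schwarz inequality gives
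$$\Gamma+|r_s|\le\sqrt{4(m-1)D^{\rm c}/\eta}+\big(\ell\bar\alpha\|C\|\sqrt{8\omega B}+1\big)\sqrt{D^{\rm r}},$$
and then
$$(\Gamma+|r_s|)^2\le4\big(m/\eta+4\omega B\ell^2\bar\alpha^2\|C\|^2\big)(D^{\rm c}+D^{\rm r}).\tag{7}$$

Averaging Lemma 2 over $o$ with weights $\alpha_o^{-1}/M$ yields
$$|z_{i,s}-\bar z_s|\le\Gamma,\qquad \sigma|\bar z_s|\le|C\bar z_s|\le|r_s|+\|C\|\Gamma.$$
As $\|C\|\ge1$, it follows that
$$V_s=M|\bar z_s|^2+\sum_i\alpha_i^{-1}|z_{i,s}-\bar z_s|^2\le2M\kappa(\Gamma+|r_s|)^2.$$
By (7) and Lemma 1, $V_{2B}\le V_s\le K(V_0-V_{2B})$, which is the claim. $\square$

### B. Proof of Theorem 2

We first show that an inconsistent linear system on which the agents dissipate little yields a slowly converging DTLE. We then construct such systems.

Let agent $i$ hold equations $H_i\xi=b_i$ with at least one row, possibly the trivial row $0=0$. Assume that the stacked matrix $H$ is injective, has $n-1$ rows and satisfies $\|H\|\le1$. Write $b=H\xi^\circ+b^\perp$ with $b^\perp\perp\operatorname{range}H$, and assume $\beta=|b^\perp|>0$. Put
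$$G=(HH')^{1/2},\qquad U=H(H'H)^{-1/2},\qquad x^\circ=-b^\perp/2.$$
Then $U$ is an isometry, $H=GU$, $G=HU'$ and $Gx^\circ=0$. For $p,q\in\mathbb R^{n-1}$ define
$$F_2(p,q)=q-p-x^\circ,\qquad F_1(p,q)=F_2(p,q)+Gp-b^\perp.$$

The *reduced iteration* is (3) on states $(p,q)$ with $\alpha_i=1/5$. The residual of agent $i$ is block $i$ of $F_1$, and agent $m$ additionally has all of $F_2$. Each cost is half the squared residual. The linear parts of the residuals have norm at most $2$, so Lemma 1 applies with $\gamma\ge1$. Define
$$\iota(\xi)=\big(U(\xi-\xi^\circ),\ U(\xi-\xi^\circ)+x^\circ\big).$$
This map multiplies distances by $\sqrt2$. At $\iota(\xi)$ we have $F_2=0$ and $F_1=H\xi-b$.

**Lemma 3.** Let $T=\lceil B/2\rceil$. Suppose that $T$ undirected graphs satisfy Assumption 1 and have a connected union. Suppose also that some trajectory of the reduced iteration over them has total dissipation at most $D>0$. Then
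$$\tau_\star\ge\frac{mB\beta^2}{16D}.$$

**Proof:** For small $\theta>0$, take $Q=0$ and $A=(1-\theta)\operatorname{diag}(I-G,1)$, and give the last index to agent $m$. The matrix $A$ is symmetric with norm $1-\theta$. Hence $\mathcal Z=\{0\}$, and $\kappa\le4/\theta^2$ by (2).

Iteration (3) preserves pairs of the form
$$X=\begin{bmatrix}0&x\\0&0\end{bmatrix},\qquad Y=\begin{bmatrix}0&y\\0&0\end{bmatrix}.$$
With $x=x^\circ+\theta p$ and $y=x^\circ+\theta q$, the two residuals are
$$y-(1-\theta)(I-G)x=\theta F_1+\theta^2(I-G)p,\qquad (1-\theta)y-x=\theta F_2-\theta^2q.$$
So, in the coordinates $(p,q)$, the first $T$ steps converge to those of the reduced iteration as $\theta\to0$. Thus $\sum_{k<T}D_k\le\theta^2(D+o(1))$ and $V_0\to5m\beta^2/2$. By Lemma 1, the $T$-step transition map $\mathcal M$ satisfies, for small $\theta$,
$$\|\mathcal M\|^2\ge V_T/V_0\ge1-\theta^2D/(m\beta^2).$$

Run the $T$ graphs forward, then backward, and repeat. Since $B\ge2T-1$, Assumption 2 holds. Each step is self-adjoint, so the period map is $\mathcal M^*\mathcal M$. Starting from its top eigenvector gives, for small $\theta$,
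$$\tau\ge\frac{T}{-\ln\|\mathcal M\|^2}\ge\frac{Tm\beta^2}{2\theta^2D}\ge\frac{\kappa mB\beta^2}{16D}.\qquad\square$$

Long products of a few projections can move a vector far while losing little of its norm. This phenomenon underlies the counterexamples of Paszkiewicz [11] and of Kopecká and Müller [12]. We need a nearly optimal quantitative version, with an additional constraint. An inactive agent keeps its own state, so it must rejoin the others close to where it left them.

**Lemma 4.** Let $\rho\ge72$ be a multiple of $24$, let $L\ge1$ be an integer and let $N=\rho^L$. There are $m_0=O_\rho(L)$ agents with equations $H_i\xi=b_i$ and $\|H\|\le1$, points $\xi(0),\dots,\xi(N)$, and active sets $S_0,\dots,S_N$ with the following properties.

(a) Every agent is active at least once, and one agent, the *leader*, is always active.

(b) The point $\xi(t)$ solves the equations of the agents in $S_t$, and $|\xi(N)-\xi(0)|\ge1$.

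(c) If $t<t'$ are successive active times of an agent, then $|\xi(t)-\xi(t')|\le\delta$, where $\delta=O_\rho(6^L/N)$.

(d) The rows of $S_t$ satisfy $|H_{S_t}w|\ge\nu|w|$ for all $w$ and $t$, where $1/\nu=O_\rho(360^L)$.

**Proof:** *Step 1: the points.* Define
$$h(u)=u-5\operatorname{dist}(u,24\mathbb Z),\qquad \chi=h/\rho,\qquad P=60\rho.$$
The map $\chi$ is $(6/\rho)$-Lipschitz. For $k\in\mathbb Z$ and $a\in24\mathbb Z$,
$$\chi(u+\rho)=\chi(u)+1,\qquad \chi(\rho k)=k,\qquad \chi(a+60)=\chi(a).\tag{8}$$
We have $h(u)=6u$ on $[-12,0]$, $h(u)=-4u$ on $[0,12]$, and $h(u+24)=h(u)+24$. So $h(u)\in24\mathbb Z$ only at integers $u$. Consequently, $\chi$ maps each $[k,k+1]$ affinely into an interval between consecutive integers.

Put $u_0(t)=t$ and $u_{l+1}(t)=\chi(u_l(t))$. Since $|h(u)-u|\le60$, induction gives
$$|u_l(t)-t/\rho^l|\le1.\tag{9}$$

Identify integers modulo $P$, and also identify $a$ with $a+60$ for each $a\in24\mathbb Z$. Let $\mathcal V$ be the set of classes. Each class has the form $\{j,j'\}+P\mathbb Z$, where either $j'=j$, or $j\in24\mathbb Z$ and $j'=j+60$.

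For an integer $k$, let $\Phi(k)\in\mathbb R^{\mathcal V}$ be the unit coordinate vector of its class, and let $\Psi(k)\in\mathbb R^{60}$ be that of its residue modulo $60$. Extend both maps by linear interpolation. They are $2$-Lipschitz in $|\cdot|_1$.

Both $k$ and $\chi(k)$ are constant modulo $60$ on each class. Hence there are matrices $\Pi$ and $J$, whose columns are probability vectors, such that
$$\Pi\Phi(u)=\Psi(u),\qquad J\Phi(u)=\Psi(\chi(u))\tag{10}$$
for all integers $u$. Both sides are affine on each $[k,k+1]$, so (10) holds for all real $u$.

The unknown is $\xi=(\xi^0,\dots,\xi^L)$ with $\xi^l\in\mathbb R^{\mathcal V}$, and the points are
$$\xi^l(t)=\rho^{l-L}\Phi(u_l(t)).$$
Since $u_L(0)=0$ and $u_L(N)=1$, we have $|\xi(N)-\xi(0)|\ge1$. The Lipschitz bounds give
$$|\xi(t)-\xi(t')|\le3\cdot6^L|t-t'|/N.\tag{11}$$
The curve also has loops at every scale:
$$\xi(\rho^la)=\xi(\rho^l(a+60))\qquad(a\in24\mathbb Z,\ 1\le l\le L).\tag{12}$$
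Indeed, by (8), the two values of $u_j$ differ by a multiple of $P$ for $j<l$, equal $a$ and $a+60$ for $j=l$, and coincide for $j>l$.

*Step 2: the agents.* There are three kinds.

- The leader holds $\mathbf 1'\xi^l=\rho^{l-L}$ for $0\le l\le L$, and $\Pi\xi^{l+1}=\rho J\xi^l$ for $0\le l<L$.
- For each residue $j$ modulo $P$, one agent holds $\xi^0=\rho^{-L}\Phi(j)$. It is active when $t\equiv j\pmod P$.
- For each $1\le l\le L$ and each $a\in24\mathbb Z$ modulo $P$, agent $(l,a)$ is inactive exactly when
$$t/\rho^l\in\big((a,a+60)\cup(a+72,a+132)\big)+P\mathbb Z.$$
It holds $\xi^l_v=0$ for every class $v$ contained in
$$\big([a+2,a+58]\cup[a+74,a+130]\big)+P\mathbb Z.$$

Discard the agents that are never active for $0\le t\le N$. Then (a) holds, and (9) and (10) give (b). Successive active times of an agent differ by $1$, differ by $P$, or are the endpoints of a loop (12). So (c) follows from (11).

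*Step 3: the active agents fix all distant coordinates.* Fix $t$ and $l\ge1$. Let $k=\lfloor t/\rho^l\rfloor$ and $\mathcal I=\{k-29,\dots,k+30\}$. We claim that, for each class $v$ disjoint from $\mathcal I$, some active agent holds $\xi^l_v=0$.

Write $v=\{j,j'\}+P\mathbb Z$ as in Step 1, with $|j-k|\le P/2$. The $60$ elements of $\mathcal I$ cannot all lie strictly between $j$ and $j'$, so there are two cases.

- If $j\ge k+31$, choose $a\in24\mathbb Z$ with $j-25\le a\le j-2$. When $j'\ne j$, this gives $(j,j')=(a+24,a+84)$. Also $a+132-P\le t/\rho^l\le a$.
- If $j'\le k-30$, choose $a\in24\mathbb Z$ with $j'+2\le a+132\le j'+25$. When $j'\ne j$, this gives $(j,j')=(a+48,a+108)$. Also $a+132\le t/\rho^l\le a+P$.

In both cases, agent $(l,a)$ is active and holds $\xi^l_v=0$.

*Step 4: conditioning.* Let $w=(w^0,\dots,w^L)$ satisfy $|H_{S_t}w|\le1$ for the rows defined above. The active agent of the second kind gives $|w^0|_1=O_\rho(1)$.

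For each $l\geq0$, define $k$ and $\mathcal I$ as in Step 3. Split $w^l=w^l_{\rm in}+w^l_{\rm out}$, where $w^l_{\rm in}$ is supported on the classes meeting $\mathcal I$. The bound on $w^0$, Step 3 and the leader's first equations give
$$|w^l_{\rm out}|_1=O_\rho(1),\qquad |\mathbf 1'w^l_{\rm in}|=O_\rho(1).$$
For $j\in\mathcal I$, (10) gives $|J\Phi(j)-J\Phi(k)|_1\le2\cdot30\cdot6/\rho$. Therefore
$$\rho|Jw^l|_1\le360|w^l|_1+O_\rho(1).$$
The elements of $\mathcal I$ have distinct residues modulo $60$, so $|\Pi w^l_{\rm in}|_1=|w^l_{\rm in}|_1$ at every level. The leader's remaining equations now yield
$$|w^{l+1}|_1\le|\Pi w^{l+1}|_1+O_\rho(1)\le360|w^l|_1+O_\rho(1).$$
Thus $|w|=O_\rho(360^L)$, which is (d).

Finally, every row and column of $H$ has absolute sum $O_\rho(1)$. Dividing all equations by a constant depending only on $\rho$ gives $\|H\|\le1$. $\square$

**Proof of Theorem 2:** (i) A normalized instance has $M=5m$, $\gamma\ge1$ and $\|C\|\le2$. Hence $K\le40\kappa m(m/\eta+\omega B\ell^2)$. Theorem 1 gives $\tau\le2B(K+1)$, which proves the upper bound.

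For the lower bound, take $\xi$ scalar. Agent $1$ holds $\xi/2=0$, agent $m$ holds $\xi/2=1/2$, and the others hold trivial rows. Then $\beta^2=1/8$. Start agent $i$ at $\iota((i-1)/(m-1))$. Use the path with weights $\eta$ for one step and the empty graph afterwards.

The first step dissipates $\eta/(m-1)$. It moves only the two end agents, each by $\sqrt2\eta/(10(m-1))$. The initial state is a rest state of the empty graph, so by Lemma 1 all later steps together dissipate at most $\eta^2/(5(m-1)^2)$. Lemma 3 with $D=4\eta/m$ gives the bound.

(ii) Take the system of Lemma 4, with $\rho$ and $L$ to be chosen so that $m_0\le m$. Add $m-m_0$ idle agents with trivial rows, and give the leader the label $m$. By (d), $H$ is injective. By (b) and (d),
$$\beta\ge\nu\min_\xi\max\{|\xi-\xi(0)|,|\xi-\xi(N)|\}\ge\nu/2.$$

Define a network state $\zeta_t$ as follows. Each original agent is at $\iota(\xi(t'))$, where $t'$ is its last active time up to $t$, or its first active time if it has not yet been active. Each idle agent is at $\iota(\xi(0))$. By (c),
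$$|\zeta_t-\zeta_{t-1}|\le\Delta:=\sqrt{2m_0}\,\delta.$$

Start at $\zeta_0$. For one step, join $S_0$ and the idle agents by a path; this changes nothing and dissipates nothing. Then run stages $t=1,\dots,N$. In stage $t$, join $S_t$ by a path for $T_0$ steps and isolate all other agents. All path weights are $1/2$. The union of the graphs is connected through the leader, and $\zeta_t$ is a rest state during stage $t$.

During stage $t$, the deviation from $\zeta_t$ on $S_t$ is multiplied at each step by $I-\mathcal H/5$. Here $0\preceq\mathcal H\preceq5I$, and the quadratic form of $\mathcal H$ is the dissipation. By (d), $\ker\mathcal H$ consists of the consensus vectors with common value $(v,v)$, where $U'v=0$.

We bound the positive eigenvalues of $\mathcal H$ from below. First let $\omega=1$. Let $w\perp\ker\mathcal H$ satisfy $\langle w,\mathcal Hw\rangle\le1$, and let $\bar w=(p,q)$ be its mean. Summing along the path gives $|w_i-\bar w|\le2\sqrt{m_0}$. So the stacked linear residuals of $S_t$ at $\bar w$ have norm at most $1+4m_0\le5m_0$. It follows that
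$$|q-p|\le5m_0,\qquad \nu|U'p|\le|H_{S_t}U'p|\le10m_0.$$
The vector $\bar w$ is orthogonal to $(v,v)$ for $v=p-UU'p$. Since $\nu\le1$, this gives
$$|\bar w|\le\sqrt2|U'p|+|q-p|\le20m_0/\nu.$$
Hence $|w|^2\le404m_0^3/\nu^2$. For general $\omega$, the form has the same kernel and is at least $\omega$ times this one. Every positive eigenvalue of $\mathcal H$ is therefore at least $\omega\nu^2/(404m_0^3)$.

Choose
$$T_0=\big\lceil2020\,m_0^3\ln N/(\omega\nu^2)\big\rceil.$$
Each stage is nonexpansive, and it shrinks by a factor of at least $N$ any deviation that is supported on $S_t$ and orthogonal to $\ker\mathcal H$. The vector $\zeta_{t-1}-\zeta_t$ is such a deviation, because its components have the form $(Ud,Ud)$.

By induction, the state after stage $t$ is within $t\Delta/N$ of $\zeta_t$. Stage $t$ therefore begins within $2\Delta$ of $\zeta_t$. By Lemma 1 it dissipates at most $20\Delta^2$, however long it lasts. So we may take $D=20N\Delta^2$, and we may prolong the last stage freely.

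Let $c_0=10^7$, which exceeds $6^2\cdot360^2$. By Lemma 4, there is $c_1\ge1$, depending only on $\rho$, such that
$$1+NT_0\le c_1(c_0\rho)^L/\omega,\qquad \beta^2/D\ge c_1^{-1}(\rho/c_0)^L.$$
Fix $\rho=\rho(\epsilon)$ so large that $\rho/c_0\ge(c_0\rho)^{1-\epsilon}$. Let $L$ be the largest integer with $c_1(c_0\rho)^L\le\omega B/2$. If $L<1$, then $\omega B$ is bounded in terms of $\epsilon$, and (ii) follows from (i).

Otherwise the schedule fits into $T$ steps. It uses $m_0=O_\epsilon(\log B)$ agents, which is at most $m$ when $c_\epsilon$ is small enough. By the maximality of $L$,
$$\frac{\beta^2}{D}\ge\frac1{c_1}\Big(\frac{\omega B}{2c_1c_0\rho}\Big)^{1-\epsilon}.$$
Lemma 3 gives $\tau_\star=\Omega_\epsilon\big(mB(\omega B)^{1-\epsilon}\big)$. Averaging this with the lower bound in (i) proves (ii). $\square$

## V. Example

The following comparison is a consequence of Theorem 2; no numerical experiments are reported. Let $\eta=1/2$ and $B=m^2$, which is the order of the window when the links of a dense network take turns. The linear-rate theorem of [1] does not cover such networks.

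For normalized data and $m\to\infty$, the worst-case value of $\tau/\kappa$ for the original iteration is $m^{5+o(1)}$. With $\omega=1/B$ it is $\Theta(m^4)$, the same order as the convergence time of average consensus. The smaller gradient step thus improves the worst case by a factor $m^{1+o(1)}$.

## VI. Conclusion

An explicit linear rate has been proved for the DTLE solver of [1] over uniformly connected balanced networks with uncoordinated step sizes. For normalized data, the bound is tight up to absolute constants when every graph is connected or the gradient is damped by $1/B$. It is tight up to $O_\epsilon(B^\epsilon\log^2(2B))$ in general, provided $m\ge c_\epsilon^{-1}\log(2B)$. The lower bounds concern iteration (3), not all distributed algorithms. The undamped worst case for smaller $m$ and sharp rates over unbalanced graphs are not settled here.
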